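# FEEL-GOOD THOMPSON SAMPLING FROM ONE SUPERMARTINGALE: A SHORT PROOF FOR LINEAR BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fan & Gu (2023) showed that feel-good Thompson sampling over linear policies has expected regret $\mathcal O(\sqrt{dT\log N}+T\sqrt d(\epsilon+\zeta))$, where $d$ is the dimension, $T$ the horizon, $N$ the covering number of the policy class at scale $\epsilon$, and $\zeta$ the misspecification level. We give a self-contained, one-page proof of this theorem, for the same algorithm and under the same assumptions. The proof tracks the exponentiated regret divided by the posterior mass of a policy. The growth of this ratio in one round is controlled by the first two moments of a single bounded random variable. The argument allows the reward functions to be chosen adaptively, and it also yields a high-probability bound.

## 1 INTRODUCTION

In a linear contextual bandit, an agent repeatedly chooses among feature vectors whose mean rewards are approximately linear. Fan & Gu (2023) treated the misspecified, non-stationary and lifelong versions of this problem with one algorithm, FGTS.LP, which runs feel-good Thompson sampling (Zhang, 2021) on a net of time-dependent policies. All their upper bounds come from one theorem, by substituting the appropriate covering number.

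Their proof of that theorem takes six lemmas. It bounds the regret by certain posterior averages, and then extracts the same averages from a log-partition function. The extraction needs Hoeffding's lemma, a splitting of an exponential moment into three factors, and an estimate for each factor. Misspecification produces a cross term, which is matched by a second decoupling lemma in dimension $d+1$. This suggests a question:

**Can the regret be read directly from the posterior update?**

It can. For a policy $\boldsymbol\Theta$ with posterior mass $P^{(t+1)}(\boldsymbol\Theta)$ after $t$ rounds, we consider

$$\frac{\exp(\beta\lambda\,\mathrm{Regret}(t))}{P^{(t+1)}(\boldsymbol\Theta)},$$

where $\beta$ and $\lambda$ are the parameters of the algorithm. If $\boldsymbol\Theta$ is accurate, this ratio grows slowly in expectation. Its denominator is at most one, so the regret is small.

**Theorem 1.1** (Fan & Gu, 2023; informal)**.** *For a policy class with covering number $N$ at scale $\epsilon$, FGTS.LP satisfies*

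$$\mathbb E[\mathrm{Regret}(T)]\le\mathcal O\big(\sqrt{dT\log N}+T\sqrt d(\epsilon+\zeta)\big).$$

Our contributions are as follows.

- We prove this theorem from one lemma, whose proof uses Cauchy–Schwarz and one application of $e^x\le1+x+x^2$. No earlier result on bandits or online learning is invoked.
- The proof bounds an exponential moment of the realized regret, even if the environment adapts its reward functions to the history. A tail bound and a bound in terms of cumulative misspecification follow at once.

**Notation.** Vectors and matrices are set in bold, $[T]=\{1,\dots,T\}$, and logarithms are natural. The largest Euclidean norm of a column of $\mathbf A$ is $\|\mathbf A\|_{2,\infty}$, and $\mathbf A^\dagger$ is the pseudoinverse. The symbols $\mathcal O(\cdot)$ and $\Theta(\cdot)$ hide absolute constants only.

## 2 RELATED WORK

**Feel-Good Thompson Sampling.** Zhang (2021) introduced the algorithm and its analysis through decoupling and a log-partition function. His linear decoupling lemma assumes that the true reward is linear in the features, and Fan & Gu (2023) extended the analysis to $\zeta>0$. Foster et al. (2023) and Neu et al. (2024) combined optimistic posteriors with other decision rules, again with separate bounds for decision making and for estimation.

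**Exponential Estimates.** The closest argument to ours is that of Li et al. (2026), who used an exponential supermartingale to obtain high-probability bounds for feel-good Thompson sampling in the realizable case. Section 4.3 compares the two. The ratio of prior to posterior mass appears as a martingale in Waudby-Smith & Ramdas (2020), for exact Bayesian updates and without a regret factor.

**Decoupling.** The dimension enters our proof through inequality (8), which goes back to Russo & Van Roy (2016) and Zhang (2021). We include its one-line covariance proof, which also appears in Li et al. (2026), and claim no novelty for this step.

**Exponential Weights.** The inequality $e^x\le1+x+x^2$ is familiar from the analysis of EXP3 and EXP4 (Auer et al., 2002). Absorbing the second moment of an excess squared loss into its mean is also standard; see Agarwal et al. (2012) for a use in contextual bandits.

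## 3 PROBLEM SETUP

We use the model of Fan & Gu (2023). Let $\mathcal A$ be a subset of the unit ball of $\mathbb R^d$, and let $\mathcal F$ be a class of functions on $\mathcal A$. In round $t\in[T]$, the environment chooses a hidden $f^{(t)}\in\mathcal F$ and reveals a set $\mathcal A^{(t)}\subseteq\mathcal A$. Both may depend on the history $\Omega^{(t-1)}=\{(f^{(\tau)},\mathcal A^{(\tau)},\mathbf a^{(\tau)},r^{(\tau)})\}_{\tau<t}$. The agent then plays $\mathbf a^{(t)}\in\mathcal A^{(t)}$ and observes a reward $r^{(t)}$ with

$$\mathbb E_t[r^{(t)}\mid\mathbf a^{(t)}]=f^{(t)}(\mathbf a^{(t)}),\qquad\text{where }\mathbb E_t:=\mathbb E[\,\cdot\mid\Omega^{(t-1)},f^{(t)},\mathcal A^{(t)}].$$

As usual, maxima over actions are assumed to be attained and measurably selected. The regret is

$$\mathrm{Regret}(T)=\sum_{t=1}^T\rho^{(t)},\qquad\rho^{(t)}=\max_{\mathbf b\in\mathcal A^{(t)}}f^{(t)}(\mathbf b)-f^{(t)}(\mathbf a^{(t)}).$$

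**Assumption 3.1.** *There is $\zeta\in[0,1]$ such that each $f\in\mathcal F$ has an associated vector $\boldsymbol\theta(f)$ in the unit ball with $|f(\mathbf b)-\langle\mathbf b,\boldsymbol\theta(f)\rangle|\le\zeta$ for all $\mathbf b\in\mathcal A$. Each $f\in\mathcal F$ takes values in $[-1,1]$.*

**Assumption 3.2.** *In every round, $|r^{(t)}|\le1$.*

## 4 FEEL-GOOD THOMPSON SAMPLING ON A NET OF POLICIES

### 4.1 POLICIES AND THEIR NETS

**Definition 4.1** (Policy Class)**.** *A linear policy is a matrix $\boldsymbol\Theta=[\boldsymbol\theta_1,\dots,\boldsymbol\theta_T]\in\mathbb R^{d\times T}$. It predicts reward $\langle\mathbf b,\boldsymbol\theta_t\rangle$ for action $\mathbf b$ in round $t$. A feasible class $\mathcal H$ is a set of policies with columns in the unit ball that contains every matrix $[\boldsymbol\theta(f^{(1)}),\dots,\boldsymbol\theta(f^{(T)})]$ the environment can produce.*

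**Definition 4.2** (Net)**.** *A finite set $\mathcal H_\epsilon$ is an $\epsilon$-net of $\mathcal H$ if each member of $\mathcal H$ is within $\epsilon$ of a member of $\mathcal H_\epsilon$ in the norm $\|\cdot\|_{2,\infty}$. The least size of an $\epsilon$-net is $N=N(\mathcal H,\epsilon,\|\cdot\|_{2,\infty})$.*

The net need not lie in $\mathcal H$. We take $\epsilon\le1$ and leave out points that cover nothing, so the columns of all net points have norm at most $2$.

### 4.2 THE ALGORITHM

For parameters $\beta,\lambda>0$, define the loss and the posterior on $\mathcal H_\epsilon$ by

$$L^{(t)}(\boldsymbol\Theta)=\big(r^{(t)}-\langle\mathbf a^{(t)},\boldsymbol\theta_t\rangle\big)^2-\lambda\max_{\mathbf b\in\mathcal A^{(t)}}\langle\mathbf b,\boldsymbol\theta_t\rangle,\qquad P^{(t)}(\boldsymbol\Theta)\propto\exp\Big(-\beta\sum_{\tau<t}L^{(\tau)}(\boldsymbol\Theta)\Big).\tag{1}$$

---

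**Algorithm 1** FGTS.LP (Fan & Gu, 2023)

1. Build an $\epsilon$-net $\mathcal H_\epsilon$ whose size $n$ satisfies $\log n=\mathcal O(\log N)$.
2. In each round $t$, draw $\boldsymbol\Theta^{(t)}\sim P^{(t)}$ and play $\mathbf a^{(t)}\in\arg\max_{\mathbf b\in\mathcal A^{(t)}}\langle\mathbf b,\boldsymbol\theta^{(t)}_t\rangle$.

---

### 4.3 COMPARISON WITH EXISTING ANALYSES

**Comparison with Zhang (2021) and Fan & Gu (2023).** These proofs estimate the regret and the log-partition function separately, and arrange for the two estimates to cancel. We add the regret to the loss difference before estimating anything. Only the mean and second moment of the sum are then needed. The noise drops out of the mean, so Hoeffding's lemma is unnecessary. The exponential is expanded once and never split. The misspecification cross term is bounded directly in (9), which replaces the decoupling lemma in dimension $d+1$.

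Fan & Gu also treat the best policy in the net as fixed when they condition on the past. Against an adaptive environment, that policy can depend on the future. Our estimate holds for every policy in the net, so we can sum over all of them.

**Comparison with Li et al. (2026).** For the posterior in (1), their supermartingale contains the posterior averages that remain after decoupling. Its one-round estimate treats the noise, the squared loss and the feel-good term in turn, as in Zhang's proof. They then use a lemma to bound the normalizer from below, and the Azuma–Hoeffding inequality to pass to the realized regret. Our supermartingale already contains the realized regret, and the only terminal estimate it needs is $P^{(T+1)}(\boldsymbol\Theta)\le1$. Their result covers sub-Gaussian noise and general realizable classes. Ours uses the bounded rewards of Assumption 3.2 and covers misspecification.

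## 5 MAIN RESULTS

The following is Theorem 5.1 of Fan & Gu (2023), with explicit constants. Their statement takes $\beta=\Theta(1)$, and their proof sets $\beta=0.01$.

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\mathcal H$ be any feasible class. For all $\epsilon\in[0,1]$, $\beta\in(0,0.01]$ and $\lambda>0$, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}(T)]\le B:=\frac{2\log n}{\beta\lambda}+4\lambda dT+\frac{16T(\epsilon+\zeta)^2}{\lambda}.\tag{2}$$

*In particular, for any constant $\beta$ in this range and $\lambda=\Theta\big(\sqrt{\log N/(dT)+(\epsilon+\zeta)^2/d}\big)$,*

$$\mathbb E[\mathrm{Regret}(T)]\le\mathcal O\Big(\sqrt{dT\log N(\mathcal H,\epsilon,\|\cdot\|_{2,\infty})}+T\sqrt d(\epsilon+\zeta)\Big).\tag{3}$$

The complete proof is in Appendix A.

### 5.1 IMPLICATIONS OF THE PROOF

Define the error of a policy in round $t$ by

$$\delta_t(\boldsymbol\Theta)=\sup_{\mathbf b\in\mathcal A^{(t)}}\big|f^{(t)}(\mathbf b)-\langle\mathbf b,\boldsymbol\theta_t\rangle\big|.\tag{4}$$

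The same argument gives two further bounds in the setting of Theorem 5.1.

**Corollary 5.1** (High-Probability Bound)**.** *For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\mathrm{Regret}(T)\le B+\frac{\log(1/\alpha)}{\beta\lambda}.$$

**Corollary 5.2** (Cumulative Misspecification)**.** *The worst-case error in (2) can be replaced by the error of the best policy in hindsight:*

$$\mathbb E[\mathrm{Regret}(T)]\le\frac{2\log n}{\beta\lambda}+4\lambda dT+\frac{16}{\lambda}\,\mathbb E\Big[\min_{\boldsymbol\Theta\in\mathcal H_\epsilon}\sum_{t=1}^T\delta_t(\boldsymbol\Theta)^2\Big].$$

## 6 CONCLUSION AND FUTURE WORK

Placing the realized regret inside the posterior update reduces the analysis of FGTS.LP to two moments of one random variable. The tuning of $\lambda$ still requires knowledge of $\zeta$. We leave open whether a similarly short argument works when $\lambda$ is learned from the data.

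## A FULL PROOF OF THEOREM 5.1

With $\delta_t$ as in (4), put $\kappa_t(\boldsymbol\Theta)=\lambda\sqrt d+2\delta_t(\boldsymbol\Theta)$. This number is determined before the agent acts in round $t$.

**Lemma A.1** (One Round)**.** *Let $\beta\in(0,0.01]$ and $\lambda\in(0,1]$. For every $t\in[T]$ and $\boldsymbol\Theta\in\mathcal H_\epsilon$,*

$$\mathbb E_t\bigg[e^{\beta\lambda\rho^{(t)}}\frac{P^{(t)}(\boldsymbol\Theta)}{P^{(t+1)}(\boldsymbol\Theta)}\bigg]\le e^{2\beta\kappa_t(\boldsymbol\Theta)^2}.\tag{5}$$

*Proof.* Work under $\mathbb E_t$. Let $(\boldsymbol\Theta',\mathbf a')$ be a copy of $(\boldsymbol\Theta^{(t)},\mathbf a^{(t)})$ that is independent of $(\mathbf a^{(t)},r^{(t)})$. Drop the index $t$, so that $\boldsymbol\theta$ and $\boldsymbol\theta'$ denote the $t$-th columns of $\boldsymbol\Theta$ and $\boldsymbol\Theta'$. Set

$$v=\max_{\mathbf b\in\mathcal A^{(t)}}\langle\mathbf b,\boldsymbol\theta\rangle,\qquad\mathbf u=\boldsymbol\theta'-\boldsymbol\theta,\qquad D=\langle\mathbf a,\mathbf u\rangle,\qquad s=\sqrt{\mathbb E[D^2]}.$$

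By (1), the ratio in (5) is the average of $e^{\beta(L(\boldsymbol\Theta)-L(\boldsymbol\Theta'))}$ over $\boldsymbol\Theta'$. The left side of (5) is therefore $\mathbb E[e^{\beta X}]$, where

$$X=\lambda\rho+L(\boldsymbol\Theta)-L(\boldsymbol\Theta')=\lambda\big(\rho+\langle\mathbf a',\boldsymbol\theta'\rangle-v\big)+2\big(r-\langle\mathbf a,\boldsymbol\theta\rangle\big)D-D^2.\tag{6}$$

*Second moment.* The last two terms of (6) sum to $(2r-\langle\mathbf a,\boldsymbol\theta+\boldsymbol\theta'\rangle)D$. We have $|r|\le1$ and $0\le\rho\le2$, and all predicted rewards lie in $[-2,2]$. Hence $|X|\le6(\lambda+|D|)\le30$, which gives

$$|\beta X|\le1,\qquad\beta\,\mathbb E[X^2]\le72\beta(\lambda^2+s^2)\le\tfrac34(\lambda^2+s^2).\tag{7}$$

*Mean.* By (4), $\rho\le v-\langle\mathbf a,\boldsymbol\theta\rangle+2\delta$. Since $\mathbf a$ and $\mathbf a'$ have the same law, the factor multiplying $\lambda$ on the right of (6) has mean at most $\mathbb E\langle\mathbf a',\mathbf u\rangle+2\delta$. Let $\boldsymbol\Sigma=\mathbb E[\mathbf a\mathbf a^\top]$, whose range contains $\mathbf a'$ almost surely. Cauchy–Schwarz gives

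$$\mathbb E\langle\mathbf a',\mathbf u\rangle\le\sqrt{\mathbb E[\mathbf a'^\top\boldsymbol\Sigma^\dagger\mathbf a']\;\mathbb E[\mathbf u^\top\boldsymbol\Sigma\mathbf u]}=\sqrt{\operatorname{tr}(\boldsymbol\Sigma^\dagger\boldsymbol\Sigma)}\;s\le\sqrt d\,s,\tag{8}$$

where the equality uses the independence of $\mathbf a$ and $\mathbf u$. Given $\mathbf a$ and $\mathbf u$, the reward has mean $f(\mathbf a)$, so

$$\mathbb E\big[(r-\langle\mathbf a,\boldsymbol\theta\rangle)D\big]=\mathbb E\big[(f(\mathbf a)-\langle\mathbf a,\boldsymbol\theta\rangle)D\big]\le\delta s.\tag{9}$$

Substituting into (6) yields $\mathbb E[X]\le\kappa s-s^2+2\lambda\delta$.

Now use (7) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$:

$$\mathbb E[e^{\beta X}]\le1+\beta\Big[\big(\kappa s-\tfrac14s^2\big)+\big(\tfrac34\lambda^2+2\lambda\delta\big)\Big]\le1+2\beta\kappa^2\le e^{2\beta\kappa^2}.$$

Each parenthesis is at most $\kappa^2$, the first because $(\kappa-s/2)^2\ge0$ and the second because $\kappa\ge\lambda+2\delta$. $\square$

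*Proof of Theorem 5.1.* We first show that every $\boldsymbol\Theta\in\mathcal H_\epsilon$ satisfies

$$\mathbb E\exp\Big(\beta\lambda\,\mathrm{Regret}(T)-2\beta\sum_{t=1}^T\kappa_t(\boldsymbol\Theta)^2\Big)\le n.\tag{10}$$

If $\lambda>1$, the exponent is nonpositive, since $\lambda\rho^{(t)}\le2\lambda\le2\kappa_t(\boldsymbol\Theta)^2$. If $\lambda\le1$, Lemma A.1 and the tower property give

$$\mathbb E\prod_{t=1}^Te^{\beta\lambda\rho^{(t)}-2\beta\kappa_t(\boldsymbol\Theta)^2}\frac{P^{(t)}(\boldsymbol\Theta)}{P^{(t+1)}(\boldsymbol\Theta)}\le1.$$

The ratios multiply to $P^{(1)}(\boldsymbol\Theta)/P^{(T+1)}(\boldsymbol\Theta)\ge1/n$, which proves (10).

On every trajectory, some net point is within $\epsilon$ of $[\boldsymbol\theta(f^{(1)}),\dots,\boldsymbol\theta(f^{(T)})]$, and so has $\delta_t\le\epsilon+\zeta$ for all $t$. Sum (10) over the net and, inside the expectation, keep only the term of that point. Since $2\kappa_t^2\le4\lambda^2d+16\delta_t^2$, we obtain

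$$\mathbb E\big[e^{\beta\lambda\,\mathrm{Regret}(T)}\big]\le n^2\exp\big(4\beta\lambda^2dT+16\beta T(\epsilon+\zeta)^2\big)=e^{\beta\lambda B}.\tag{11}$$

Jensen's inequality gives (2).

For the stated tuning, $\log N+T(\epsilon+\zeta)^2=\Theta(\lambda^2dT)$. Thus $B=\mathcal O(\lambda dT)$, which gives (3). If the tuning formula returns $\lambda=0$, then $n=1$ and $\epsilon=\zeta=0$, so the only policy is exact and the regret is zero. $\square$

## B PROOFS OF THE COROLLARIES IN SECTION 5.1

*Proof of Corollary 5.1.* Apply Markov's inequality to (11). $\square$

*Proof of Corollary 5.2.* Sum (10) over the net and keep the term of a policy minimizing $\sum_t\delta_t(\boldsymbol\Theta)^2$. This gives

$$\mathbb E\exp\Big(\beta\lambda\,\mathrm{Regret}(T)-4\beta\lambda^2dT-16\beta\min_{\boldsymbol\Theta\in\mathcal H_\epsilon}\sum_{t=1}^T\delta_t(\boldsymbol\Theta)^2\Big)\le n^2.$$

Jensen's inequality gives the claim. $\square$
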